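# A Short Convergence Proof for the Hybrid Mann Viscosity Implicit Iteration for Triple Hierarchical Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ceng and Yuan proposed an implicit iteration for a triple hierarchical variational inequality in a Hilbert space. The constraints involve a system of variational inequalities, an asymptotically nonexpansive mapping and a sequence of uniformly Lipschitzian pseudocontractions. We give a short, self-contained proof of their convergence theorem. Under their assumptions, which include a summability condition along the iterates, the iterates are bounded and their fixed-point residuals tend to zero. They converge strongly to the solution if, in addition, $\|x_n-y_n\|=o(\delta_n)$, where $y_n$ is an intermediate iterate and $\delta_n$ is a step size. The proof rests on one contraction estimate and one descent inequality. With the same condition for strong convergence, it also covers finitely many generalized mixed equilibrium constraints when the asymptotically nonexpansive mapping is nonexpansive.

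**Keywords:** triple hierarchical variational inequality; implicit iteration; asymptotically nonexpansive mapping; pseudocontraction; resolvent; strong convergence

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. (For a complex space, use the real part of the inner product.) We write $\operatorname{Fix}(T)$ for the fixed-point set of $T$, and $\rightharpoonup$ for weak convergence. A mapping $T:C\to C$ is *asymptotically nonexpansive* if, for some sequence $0\le\theta_n\to0$,

$$\|T^nx-T^ny\|\le(1+\theta_n)\|x-y\|\qquad(x,y\in C,\ n\ge0).\tag{1}$$

It is *nonexpansive* if one can take $\theta_n\equiv0$. A mapping $F:C\to H$ is *monotone*, *$\eta$-strongly monotone* or *$\alpha$-inverse-strongly monotone* if $\langle Fx-Fy,x-y\rangle$ is always at least $0$, $\eta\|x-y\|^2$ or $\alpha\|Fx-Fy\|^2$, respectively, where $\eta,\alpha>0$. A mapping $S:C\to C$ is a *pseudocontraction* if $I-S$ is monotone. The solution set of the variational inequality for $F$ on $C$ is

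$$\operatorname{VI}(C,F)=\{x\in C:\langle Fx,y-x\rangle\ge0\ \text{ for all }y\in C\}.\tag{2}$$

Given $B_1,B_2:C\to H$ and $\mu_1,\mu_2>0$, the general system of variational inequalities asks for $\bar x,\bar y\in C$ with

$$\langle\mu_1B_1\bar y+\bar x-\bar y,\,x-\bar x\rangle\ge0,\qquad\langle\mu_2B_2\bar x+\bar y-\bar x,\,x-\bar y\rangle\ge0\qquad(x\in C).\tag{3}$$

As observed in [2], this says that $\bar y=P_C(I-\mu_2B_2)\bar x$ and that $\bar x$ is fixed by

$$G:=P_C(I-\mu_1B_1)P_C(I-\mu_2B_2).$$

Triple hierarchical problems are variational inequalities over the solution set of a second variational inequality, which is itself posed over a fixed-point set. They were studied by Iiduka [3,4] and subsequently in, for example, [5,6]. Ceng and Yuan [1] treated constraints given by (3), an asymptotically nonexpansive mapping and countably many pseudocontractions. Their algorithm contains Yamada's hybrid steepest-descent step [7] and Moudafi's viscosity step [8]. Their seven-step argument is the only proof of their theorem that we know.

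The purpose of this paper is to give a simpler proof. We write one iteration as a nonexpansive mapping followed by a contraction. This yields both boundedness and $\|x_{n+1}-x_n\|\to0$. A single inequality, (11) below, then controls the implicit step, the system (3) and the middle variational inequality together. The following parts of [1] are no longer needed:

- both rounds of estimates for $B_1$ and $B_2$ (formulas (26)–(34) there), since we use only that $G$ is nonexpansive;
- Deimling's fixed-point theorem and the auxiliary mapping $(2I-S)^{-1}$;
- the second upper limit in formula (45) there, and the terms it controls in the final recursion.

The individual tools are not new. The summable-variation argument comes from Wittmann [9] and Aoyama, Kimura, Takahashi and Toyoda [10]. Aoyama and Kimura [11] treat hybrid steepest descent through an abstract sequence of nonexpansive mappings. Sulaver [12] regards an implicit block as one nonexpansive operator and obtains all residuals from a joint descent estimate, for a different method with neither a middle level nor an asymptotically nonexpansive mapping. From [1] we keep the general order of the argument, the estimate for the implicit step, and the division by $\delta_n$ that identifies the weak cluster points. The last device goes back to Iiduka [3,4].

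## 2. Preliminaries

We use that $P_C$ is nonexpansive, that $P_Cx$ is the unique $u\in C$ with $\langle x-u,y-u\rangle\le0$ for all $y\in C$, and the identity

$$\|sx+(1-s)y\|^2=s\|x\|^2+(1-s)\|y\|^2-s(1-s)\|x-y\|^2.\tag{4}$$

The next four lemmas are classical. We prove them so that the main theorem depends on no outside result.

**Lemma 1.** *Let $F:C\to H$ and $s>0$.*

*(i) If $F$ is $\alpha$-inverse-strongly monotone and $s\le2\alpha$, then $I-sF$ is nonexpansive.*

*(ii) If $F$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, then $I-sF$ has Lipschitz constant $1-s\eta+s^2\kappa^2/2$.*

*(iii) If $F$ is $\eta$-strongly monotone, or monotone with $\eta=0$, then for $x,p\in C$,*

$$\|P_C(x-sFx)-p\|^2\le(1-2s\eta)\|x-p\|^2+2s\langle Fp,p-x\rangle+s^2\|Fx\|^2.\tag{5}$$

**Proof.** Parts (i) and (ii) follow from

$$\|(I-sF)x-(I-sF)y\|^2=\|x-y\|^2-2s\langle Fx-Fy,x-y\rangle+s^2\|Fx-Fy\|^2,\tag{6}$$

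using $\sqrt t\le(1+t)/2$ in (ii). For (iii), the left side is at most $\|x-p-sFx\|^2$. Expand this and use $\langle Fx,x-p\rangle\ge\langle Fp,x-p\rangle+\eta\|x-p\|^2$. $\square$

**Lemma 2** (Minty [13], Stampacchia [14]). *Let $F:C\to H$ be monotone and Lipschitzian.*

*(i) A point $x\in C$ lies in $\operatorname{VI}(C,F)$ if and only if $\langle Fy,y-x\rangle\ge0$ for all $y\in C$. In particular, $\operatorname{VI}(C,F)$ is closed and convex.*

*(ii) If $F$ is strongly monotone, then $\operatorname{VI}(C,F)$ is a single point.*

*(iii) If $F=I-R$ with $R:C\to C$, then $\operatorname{VI}(C,F)=\operatorname{Fix}(R)$.*

**Proof.** (i) Monotonicity gives necessity. For sufficiency, replace $y$ by $x+t(y-x)$, divide by $t$ and let $t\downarrow0$. (ii) The set $\operatorname{VI}(C,F)$ consists of the fixed points of $P_C(I-sF)$, which is a contraction for small $s$ by Lemma 1(ii). (iii) Take $y=Rx$ in (2); the reverse inclusion is clear. $\square$

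**Lemma 3** (see [15–18]). *Let $R:C\to C$ be a Lipschitzian pseudocontraction or an asymptotically nonexpansive mapping. Then $\operatorname{Fix}(R)$ is closed and convex. Moreover, if $v_n\in C$, $v_n\rightharpoonup x$ and $v_n-Rv_n\to0$, then $x\in\operatorname{Fix}(R)$.*

**Proof.** In the first case put $F=I-R$. For $y\in C$ we have $\langle Fy,y-v_n\rangle\ge\langle Fv_n,y-v_n\rangle\to0$, so both assertions follow from Lemma 2(i) and (iii).

In the second case $R$ is Lipschitzian, so $\operatorname{Fix}(R)$ is closed. For $x\in C$, the function $h_m(v)=\|R^mx-v\|^2-\|x-v\|^2$ is continuous and affine in $v$, and $h_m(x)=\|R^mx-x\|^2$. Put $\varepsilon_m=(1+\theta_m)^2-1$. If $x$ lies on the segment joining two fixed points $p,q$, then by (1)

$$h_m(x)\le\max\{h_m(p),h_m(q)\}\le\varepsilon_m\|p-q\|^2.$$

If $x$ is the weak limit in the statement, then $v_n-R^mv_n\to0$ for each $m$, and by (1)

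$$h_m(x)=\lim_nh_m(v_n)\le\varepsilon_m\sup_n\|x-v_n\|^2.$$

Either way $R^mx\to x$, so $Rx=\lim_mR^{m+1}x=x$. $\square$

**Lemma 4** (see [19]). *Suppose that, for all large $n$, we have $a_n,e_n\ge0$, $s_n\in[0,1]$ and*

$$a_{n+1}\le(1-s_n)a_n+s_nb_n+e_n.$$

*If $\sum s_n=\infty$, $\limsup b_n\le0$ and $\sum e_n<\infty$, then $a_n\to0$.*

**Proof.** Given $\varepsilon>0$, take $N$ so large that the hypotheses and $b_n\le\varepsilon$ hold for $n\ge N$, and $\sum_{k\ge N}e_k\le\varepsilon$. Induction gives $a_n\le\varepsilon+a_N\prod_{k=N}^{n-1}(1-s_k)+\sum_{k=N}^{n-1}e_k$. The product tends to zero, so $\limsup a_n\le2\varepsilon$. $\square$

## 3. Main Results

The following problem and algorithm are those of [1].

**Problem 1.** The data are as follows.

- **(C1)** $T:C\to C$ satisfies (1) with $0\le\theta_n\to0$.
- **(C2)** $S_n:C\to C$ $(n\ge0)$ are $\ell$-Lipschitzian pseudocontractions with $\sum_n\sup_{x\in D}\|S_{n+1}x-S_nx\|<\infty$ for each bounded $D\subset C$. Their pointwise limit $S$ satisfies $\operatorname{Fix}(S)=\bigcap_n\operatorname{Fix}(S_n)$.
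- **(C3)** $B_1,B_2,A_1:C\to H$ are inverse-strongly monotone with constants $\alpha,\beta,\zeta$, respectively.
- **(C4)** $A_2:C\to H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone.
- **(C5)** The sets $\Omega:=\operatorname{Fix}(S)\cap\operatorname{Fix}(G)\cap\operatorname{Fix}(T)$ and $\operatorname{VI}(\Omega,A_1)$ are nonempty.

Find $x^*\in\operatorname{VI}(\operatorname{VI}(\Omega,A_1),A_2)$.

**Algorithm 1.** Given $f:C\to C$, $\mu>0$ and $x_0\in C$, compute for $n\ge0$

$$\begin{cases}u_n=\gamma_nx_n+(1-\gamma_n)S_nu_n,\\ z_n=Gu_n,\\ y_n=\sigma_nx_n+(1-\sigma_n)P_C(I-\delta_nA_1)z_n,\\ x_{n+1}=\beta_nf(y_n)+(1-\beta_n)P_C(I-\alpha_n\mu A_2)T^ny_n.\end{cases}\tag{7}$$

For a real sequence we write $\Delta a_n=a_{n+1}-a_n$.

**Theorem 1.** *In Problem 1 and Algorithm 1, let $f$ be nonexpansive, $\mu_1\in(0,2\alpha]$, $\mu_2\in(0,2\beta]$, $\alpha_n,\beta_n,\gamma_n,\sigma_n\in(0,1]$ and $\delta_n\in(0,2\zeta]$. Assume that*

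*(i) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

*(ii) $\theta_n=o(\alpha_n)$, $\beta_n=o(\alpha_n)$ and $\delta_n\le\alpha_n$;*

*(iii) the lower and upper limits of $\{\sigma_n\}$ and of $\{\gamma_n\}$ lie in $(0,1)$;*

*(iv) $\sum(|\Delta\alpha_n|+|\Delta\beta_n|+|\Delta\gamma_n|+|\Delta\delta_n|+|\Delta\sigma_n|)<\infty$;*

*(v) $\sum\|T^{n+1}y_n-T^ny_n\|<\infty$.*

*Then Problem 1 has exactly one solution $x^*$, the iteration is well defined, and*

*(a) $\{x_n\}$ is bounded;*

*(b) $x_n-y_n$, $x_n-Gx_n$, $x_n-Tx_n$ and $x_n-Sx_n$ tend to zero in norm;*

*(c) if $\|x_n-y_n\|=o(\delta_n)$, then $x_n\to x^*$ in norm.*

This contains [1, Theorem 1], whose conditions (i)–(v) are regrouped here. That theorem also requires $\mu_1<2\alpha$, $\mu_2<2\beta$, $\mu<2\eta/\kappa^2$, and that $f$ be a contraction with constant below $1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$. We do not need these restrictions.

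**Proof.** By (C2), $S_n\to S$ uniformly on bounded sets, so $S$ is an $\ell$-Lipschitzian pseudocontraction. By Lemma 1(i), $G$ is nonexpansive. Lemma 3 shows that $\Omega$ is closed and convex. So is $\operatorname{VI}(\Omega,A_1)$, by Lemma 2(i), and Lemma 2(ii) gives the unique solution $x^*$.

Put $\lambda_n=1/\gamma_n-1\ge0$ and $L_n=I+\lambda_n(I-S_n)$. The first line of (7) reads $L_nu_n=x_n$, and

$$\|u-v\|^2\le\langle L_nu-L_nv,u-v\rangle\qquad(u,v\in C).\tag{8}$$

For $x\in C$, the self-mapping $Ru=\gamma_nx+(1-\gamma_n)S_nu$ of $C$ satisfies $u-Ru=\gamma_n(L_nu-x)$. By Lemma 2(ii) and (iii), the equation $L_nu=x$ therefore has a unique solution $u=J_nx$ in $C$. By (8), $J_n$ is nonexpansive.

Thus (7) is well defined and reads $y_n=W_nx_n$, $x_{n+1}=V_ny_n$, where

$$W_n=\sigma_nI+(1-\sigma_n)P_C(I-\delta_nA_1)GJ_n,\qquad V_n=\beta_nf+(1-\beta_n)P_C(I-\alpha_n\mu A_2)T^n.$$

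By Lemma 1, $W_n$ is nonexpansive and $V_n$ has Lipschitz constant at most

$$\beta_n+\left(1-\mu\eta\alpha_n+\tfrac12\mu^2\kappa^2\alpha_n^2\right)(1+\theta_n)=1-\mu\eta\alpha_n+o(\alpha_n).$$

Set $c=\mu\eta/2$. From now on $n$ is so large that $\sigma_n<1$, $2\mu\eta\alpha_n\le1$ and

$$\|V_nx-V_ny\|\le(1-c\alpha_n)\|x-y\|\qquad(x,y\in C).\tag{9}$$

We abbreviate

$$t_n=P_C(I-\delta_nA_1)z_n,\qquad w_n=T^ny_n,\qquad q_n=P_C(I-\alpha_n\mu A_2)w_n.$$

**Step 1.** *The sequence $\{x_n\}$ is bounded.*

A point $p\in\Omega$ is fixed by $J_n$, $G$ and $T$. Hence

$$\|W_np-p\|\le\delta_n\|A_1p\|,\qquad\|V_np-p\|\le\beta_n\|f(p)-p\|+\mu\alpha_n\|A_2p\|.$$

Both quantities are $O(\alpha_n)$. By (9), for some constant $M$,

$$\|x_{n+1}-p\|\le(1-c\alpha_n)\|x_n-p\|+M\alpha_n\le\max\{\|x_n-p\|,M/c\}.$$

This proves (a). Every mapping involved is Lipschitzian uniformly in $n$, with values at $p$ bounded in $n$. So $u_n$, $S_nu_n$, $z_n$, $t_n$, $y_n$, $w_n$, $q_n$ and their images under $f,A_1,A_2$ are bounded as well. In particular,

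$$\|t_n-z_n\|=O(\alpha_n),\qquad\|q_n-w_n\|=O(\alpha_n),\qquad\|x_{n+1}-q_n\|=o(\alpha_n).\tag{10}$$

**Step 2.** *We have $\|x_{n+1}-x_n\|\to0$.*

Since $L_{n+1}J_{n+1}x_n=x_n=L_nu_n$, inequality (8) gives $\|J_{n+1}x_n-u_n\|\le\|L_nu_n-L_{n+1}u_n\|$. Changing one parameter at a time, we obtain

$$\begin{aligned}\|J_{n+1}x_n-u_n\|&\le|\Delta\lambda_n|\,\|u_n-S_nu_n\|+\lambda_{n+1}\|S_{n+1}u_n-S_nu_n\|,\\ \|W_{n+1}x_n-y_n\|&\le|\Delta\sigma_n|\,\|x_n-t_n\|+|\Delta\delta_n|\,\|A_1z_n\|+\|J_{n+1}x_n-u_n\|,\\ \|V_{n+1}y_n-x_{n+1}\|&\le|\Delta\beta_n|\,\|f(y_n)-q_n\|+\mu|\Delta\alpha_n|\,\|A_2w_n\|+(1+\mu\kappa)\|T^{n+1}y_n-w_n\|.\end{aligned}$$

As $\inf\gamma_n>0$, the sequence $\{\lambda_n\}$ is bounded and $\sum|\Delta\lambda_n|<\infty$. All three lines are therefore summable, by (C2), (iv) and (v). By (9),

$$\|x_{n+2}-x_{n+1}\|\le(1-c\alpha_{n+1})\|x_{n+1}-x_n\|+\|W_{n+1}x_n-y_n\|+\|V_{n+1}y_n-x_{n+1}\|,$$

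and Lemma 4 applies.

**Step 3.** *For each $p\in\Omega$,*

$$\|x_n-u_n\|^2+\sigma_n\|x_n-t_n\|^2+2\delta_n\langle A_1p,z_n-p\rangle\le D_n+O(\delta_n^2),\tag{11}$$

*where $D_n=(\|x_n-p\|^2-\|y_n-p\|^2)/(1-\sigma_n)$.*

By (8), $\|u_n-p\|^2\le\langle x_n-p,u_n-p\rangle$, which is equivalent to the first line below. The second line is (5) together with $\|z_n-p\|\le\|u_n-p\|$, and the third is (4):

$$\begin{aligned}\|x_n-u_n\|^2&\le\|x_n-p\|^2-\|u_n-p\|^2,\\ 2\delta_n\langle A_1p,z_n-p\rangle&\le\|u_n-p\|^2-\|t_n-p\|^2+\delta_n^2\|A_1z_n\|^2,\\ \sigma_n\|x_n-t_n\|^2&=\|t_n-p\|^2-\|x_n-p\|^2+D_n.\end{aligned}$$

Their sum is (11).

**Step 4.** *Assertion (b) holds.*

By (10), $x_{n+1}-w_n\to0$. Step 2 then gives

$$\|x_n-p\|\le\|w_n-p\|+o(1)\le\|y_n-p\|+o(1),$$

so $\limsup D_n\le0$. Since $\delta_n\to0$ and $\liminf\sigma_n>0$, inequality (11) forces $x_n-u_n\to0$ and $x_n-t_n\to0$. Hence $x_n-y_n\to0$ and, by (10), $x_n-z_n\to0$. Also $x_n-S_nu_n=(x_n-u_n)/(1-\gamma_n)\to0$. Consequently,

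$$\begin{aligned}\|x_n-Gx_n\|&\le\|x_n-z_n\|+\|u_n-x_n\|\to0,\\ \|x_n-Sx_n\|&\le\|x_n-S_nu_n\|+\|S_nu_n-Su_n\|+\ell\|u_n-x_n\|\to0,\\ \|x_{n+1}-Tx_{n+1}\|&\le(2+\theta_1)\|x_{n+1}-w_n\|+\|T^ny_n-T^{n+1}y_n\|\to0.\end{aligned}$$

**Step 5.** *Assertion (c) holds.*

Assume $\|x_n-y_n\|=o(\delta_n)$, and let $\bar x$ be a weak cluster point of $\{x_n\}$. By (b) and Lemma 3, $\bar x\in\Omega$. For each $p\in\Omega$ we now have $D_n=o(\delta_n)$, so dividing (11) by $\delta_n$ gives $\limsup\langle A_1p,z_n-p\rangle\le0$. Since $x_n-z_n\to0$, it follows that $\langle A_1p,p-\bar x\rangle\ge0$. By Lemma 2(i), $\bar x\in\operatorname{VI}(\Omega,A_1)$, and therefore $\langle A_2x^*,x^*-\bar x\rangle\le0$.

The bounded sequence $\{w_n\}$ has the same weak cluster points as $\{x_n\}$, so

$$\limsup_{n\to\infty}\langle A_2x^*,x^*-w_n\rangle\le0.$$

By (ii), $\|w_n-x^*\|\le(1+\theta_n)\|y_n-x^*\|\le\|x_n-x^*\|+o(\alpha_n)$. Apply (5) to $q_n$, and use $\|x_{n+1}-q_n\|=o(\alpha_n)$, to get

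$$\|x_{n+1}-x^*\|^2\le(1-2\mu\eta\alpha_n)\|x_n-x^*\|^2+2\mu\alpha_n\langle A_2x^*,x^*-w_n\rangle+o(\alpha_n).$$

Lemma 4 gives $x_n\to x^*$. $\square$

Two variants follow from the same proof. The second is [1, Corollary 2].

**Corollary 1.** *In Theorem 1, omit (iv) and weaken (v) to $\|T^{n+1}y_n-T^ny_n\|\to0$. Then (a) holds. If $\|x_n-y_n\|=o(\delta_n)$, then (b) holds and $x_n\to x^*$.*

**Proof.** The omitted assumptions enter only in Step 2. That step serves only to show $\limsup D_n\le0$, which is immediate when $x_n-y_n\to0$. $\square$

**Corollary 2.** *Let $T$ be nonexpansive, and replace $T^n$ by $T$ in (7). Then Theorem 1 holds with $\theta_n\equiv0$ and without (v).*

**Proof.** Repeat the proof with $w_n=Ty_n$. The term containing $T^{n+1}$ disappears from Step 2. The last estimate of Step 4 is replaced by

$$\|x_n-Tx_n\|\le\|x_n-x_{n+1}\|+\|x_{n+1}-w_n\|+\|y_n-x_n\|\to0.\qquad\square$$

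## 4. Applications to Finite Generalized Mixed Equilibria

For $i=1,\dots,N$, let $F_i:C\to H$ be $\nu_i$-inverse-strongly monotone, and let $\varphi_i:C\to\mathbb R$ be convex and lower semicontinuous. Let $\Theta_i:C\times C\to\mathbb R$ satisfy, for all $x,y,z\in C$:

- **(A1)** $\Theta_i(x,x)=0$ and $\Theta_i(x,y)+\Theta_i(y,x)\le0$;
- **(A2)** $\limsup_{t\downarrow0}\Theta_i(x+t(z-x),y)\le\Theta_i(x,y)$;
- **(A3)** $\Theta_i(x,\cdot)$ is convex and lower semicontinuous.

Then $\Psi_i(x,y)=\Theta_i(x,y)+\varphi_i(y)-\varphi_i(x)$ has the same three properties. The $i$th generalized mixed equilibrium problem has solution set

$$E_i=\{x\in C:\Psi_i(x,y)+\langle F_ix,y-x\rangle\ge0\ \text{ for all }y\in C\}.$$

Fix $r_i\in(0,2\nu_i)$. By [20, Lemma 2.12], for each $x\in H$ there is a unique $z=K_ix\in C$ with $r_i\Psi_i(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$, and

$$\|K_ix-K_iy\|^2\le\|x-y\|^2-\|(I-K_i)x-(I-K_i)y\|^2.$$

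Thus $R_i=K_i(I-r_iF_i)$ is nonexpansive, and $\operatorname{Fix}(R_i)=E_i$ by the definitions. The next result recovers [1, Theorem 2] for real-valued $\varphi_i$.

**Theorem 2.** *Let $T:C\to C$ be nonexpansive, let $S:C\to C$ be a Lipschitzian pseudocontraction, and assume (C3) and (C4). Suppose that*

$$\Omega=\operatorname{Fix}(S)\cap\operatorname{Fix}(G)\cap\operatorname{Fix}(T)\cap E_1\cap\dots\cap E_N$$

*and $\operatorname{VI}(\Omega,A_1)$ are nonempty. Run (7) with $S_n=S$ and with $U=TR_1\cdots R_N$ in place of $T^n$. Let $f$ and the parameters be as in Theorem 1, satisfying (i)–(iv) with $\theta_n\equiv0$. Then (a) and (b) hold with $U$ in place of $T$. If $\|x_n-y_n\|=o(\delta_n)$, then $\{x_n\}$ converges strongly to the unique point of $\operatorname{VI}(\operatorname{VI}(\Omega,A_1),A_2)$.*

**Proof.** By Corollary 2, it suffices to show that $\operatorname{Fix}(U)=\operatorname{Fix}(T)\cap\bigcap_iE_i$. The inclusion $\supset$ is clear. For $p\in\Omega$ and $x\in C$, the inequality for $K_i$ and (6) give

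$$\|R_ix-p\|^2\le\|x-p\|^2-r_i(2\nu_i-r_i)\|F_ix-F_ip\|^2-\|x-R_ix-r_i(F_ix-F_ip)\|^2.$$

So $R_i$ strictly decreases the distance to $p$ of every point that it moves, while $T$ does not increase that distance. If $Ux=x$, it follows successively that $R_Nx=x,\dots,R_1x=x$ and $Tx=x$. $\square$
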